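# A Percolation Framework for Zero-Field Ising Model Selection in a Known Supergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model is a distribution on binary variables whose pairwise couplings define a graph $G^*$. We study the recovery of $G^*$ from independent observations when a graph $H$ with $m$ edges is known to contain it. We assume that there is no external field and that the nonzero couplings have arbitrary signs and magnitudes in $[\alpha,\beta]$, with $\alpha\le1$. For every $H$, we bound the sample complexity above and below in terms of the ferromagnet on $H$. Let $1/\Lambda(\beta)$ be the smallest probability, when all couplings equal $\beta$, that a given edge is violated or that exactly one of two given edges is violated. We prove three bounds. First, order $\alpha^{-2}\max\{\log m,e^{-4\beta}\Lambda(\beta)\}$ observations are necessary. Second, $\alpha^{-2}\Lambda(2\beta+1)^{O(1)}\log m$ observations suffice, in time polynomial in this number and the size of $H$. Third, for every $\eta\in(0,1]$, $\alpha^{-2}\Lambda(\beta+\eta)^{O(1/\eta)}m$ observations suffice if computation is unrestricted. Hence, for every class of supergraphs, the sample complexity stops being polynomial at the same coupling strength as $\Lambda$ does. We assume nothing about degrees, treewidth, faithfulness or correlation decay.

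## 1. Introduction

A zero-field Ising model on $V=\{1,\dots,p\}$ is a distribution
$$P_J(\sigma)\propto\exp\Big(\sum_e J_e\sigma_e\Big),\qquad \sigma\in\{\pm1\}^V,$$
where $\sigma_e=\sigma_u\sigma_v$ for $e=uv$. Its graph $G^*$ consists of the pairs $e$ with $J_e\neq0$. Vats and Nowak (2014) considered graphical model selection when a graph $H\supseteq G^*$ is available. They split the problem along a junction tree of $H$ and, for Gaussian models with two clusters, showed that weak edges can become easier to find. Their work raises a question about $H$ itself.

> **The question we address:** *For an arbitrary supergraph $H$, which property of $H$ determines the number of observations needed to recover an Ising model inside it?*

Let $\mu_\beta$ be the ferromagnet on $H$, in which every coupling equals $\beta$. Two obstructions are visible in this model. An edge $e$ may be *frozen*, so that $\sigma_e=1$ in almost every observation. Two edges may be *twins*, so that $\sigma_e=\sigma_f$ in almost every observation. We measure both by
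$$\frac1{\Lambda(\beta)}=\min\Big\{\min_{e}\mu_\beta(\sigma_e=-1),\ \min_{e\ne f}\mu_\beta(\sigma_e\ne\sigma_f)\Big\},\tag{1}$$
where $e$ and $f$ range over the edges of $H$.

Other obstructions are conceivable. Frustrated signs might be harder than positive ones, or many small changes to other couplings might imitate an edge. We show that, up to the losses stated in the abstract, frozen edges and twins are the only obstructions.

### 1.1 Overview of the Percolation Framework

To estimate $J_{uv}$, we run bond percolation on $H$ and examine the edges that join the cluster of $u$ to the cluster of $v$. Their endpoints form an *interface*. We show that one fixed interface with $O(\log\Lambda)$ vertices occurs with probability $\Lambda^{-O(1)}$. This set plays the role of a region of the junction tree, although it need not separate anything in $H$.

The data supply the separation. We pair the observations and use the vertices where a pair agrees as a separator. Exchanging the two observations on one side of it gives an exact linear equation for the couplings across the interface. An uncrossing argument shows that the frequently observed equations determine $J_{uv}$.

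### 1.2 Advantages of Using Percolation

**Arbitrary Supergraphs:** The bounds apply to every $H$. Treewidth two can require exponentially many observations. On the other hand, adjacent hubs with only large separators can be learned from logarithmically many (Section 6).

**A Sharp Threshold:** For any class of supergraphs, the coupling strength at which polynomial sample complexity ends is determined by correlations of two and four spins in the ferromagnet.

**Learning Weak Edges:** The equations have no bias from distant edges. If $\beta$ and $\Lambda(2\beta+1)$ are bounded, the sample complexity is $\Theta(\alpha^{-2}\log m)$, however small $\alpha$ is.

### 1.3 Related Work

For maximum degree $d$, the algorithms of Vuffray et al. (2016) and Klivans and Meka (2017) use a number of observations that is logarithmic in $p$ and exponential in $\beta d$. Anandkumar et al. (2012) use local separators under correlation decay. Gaitonde and Mossel (2024) treat certain models of unbounded width, including high-temperature spin glasses. These methods do not need $H$. Ours does, and in return its guarantee has a converse for each $H$.

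The closest lower bounds are those of Santhanam and Wainwright (2012) and Tandon et al. (2014), who showed that many short paths make an edge hard to detect. Our lower bound is a simple version of their argument. Our main contribution is the pair of upper bounds. We know of no earlier upper bound that corresponds to these obstructions on general graphs. Devroye et al. (2020) showed that $O(m/\epsilon^2)$ observations estimate an Ising model on $H$ to accuracy $\epsilon$ in total variation. Theorem 7 converts such an estimate into an estimate of every coupling.

Several of our tools come from elsewhere:

- Exchanging two configurations on a disagreement cluster is due to van den Berg (1993). It is also the Monte Carlo move of Houdayer (2001).
- The comparison of signed and ferromagnetic random cluster measures follows Newman (1994).
- The planting step in Appendix B is adapted from Mossel et al. (2022).
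- The uncrossing in Appendix C follows Gomory and Hu (1961).

### 1.4 Paper Organization

- Section 2 gives definitions and background.
- Section 3 introduces interfaces.
- Section 4 gives the swap identity and the algorithm.
- Section 5 states the sample complexity bounds.
- Section 6 works out three examples, and Section 7 concludes.

## 2. Preliminaries

Throughout, $c$, $C$ and $C_0$ are positive absolute constants, and $c,C$ may change from line to line.

### 2.1 Graph Theoretic Concepts

Let $H=(V,E)$ be a simple graph with $m\ge2$ edges. For disjoint $A,B\subseteq V$, let $E(A,B)$ be the set of edges between them.

- A *bond configuration* is a set $\omega\subseteq E$ of *open* edges. Its connected components are *clusters*.
- The set $\mathrm{cl}(A)$ is the union of the clusters that meet $A$. We write $A\not\leftrightarrow B$ if $\mathrm{cl}(A)\cap B=\emptyset$.
- An event is *decreasing* if closing edges preserves it.
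- A measure $\nu$ is *positively associated* if $\nu(D\cap D')\ge\nu(D)\nu(D')$ for all decreasing $D,D'$. Product measures have this property.

### 2.2 Ising Model Selection

A vector $J\in\mathbb R^E$ is *admissible* if each $J_e$ is zero or satisfies $\alpha\le|J_e|\le\beta$. Let $n^*(H,\alpha,\beta)$ be the least $n$ for which some estimator recovers $G^*$ from $n$ observations with probability at least $2/3$, for every admissible $J$.

By the Griffiths inequalities, $\Lambda(\beta)\ge2$ and $\Lambda$ is nondecreasing. We write $\Lambda_H$ when the graph varies.

### 2.3 The Random Cluster Representation

Given $\sigma\sim P_J$, open each edge with $J_e\sigma_e>0$ independently with probability $1-e^{-2|J_e|}$, and close the others. We also write $P_J$ for the joint law of $(\sigma,\omega)$. Call $\sigma$ *compatible* with $\omega$ if $J_e\sigma_e>0$ on every open edge. Given $\omega$, the spins are uniform over the compatible configurations. In particular, **flipping a union of clusters preserves the joint probability.**

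For nonnegative couplings $b=(b_e)$, the law of $\omega$ is the random cluster measure $\phi_b$. We use the following standard facts (Grimmett, 2006, Chapters 1 and 3).

- **(F1)** The measure $\phi_b$ is positively associated and stochastically increasing in $b$.
- **(F2)** Given all other edges, $e$ is open with probability between $\tanh b_e$ and $1-e^{-2b_e}$.
- **(F3)** We have $\phi_\beta(u\not\leftrightarrow v)=2\mu_\beta(\sigma_u\ne\sigma_v)$. For $uv\in E$, this is at least $2/\Lambda(\beta)$.

To *sprinkle at rate* $\rho$ is to open, in addition, each edge independently with probability $\rho$.

**Lemma 1.**

*(a) The measure $\phi_\beta$ sprinkled at rate $\tanh\eta$ is stochastically dominated by $\phi_{\beta+\eta}$.*

*(b) If $\|J\|_\infty\le\beta$, $T\subseteq V$, $z\in\{\pm1\}^T$ and $D$ is decreasing, then*
$$P_J(\sigma_T=z,\ \omega\in D)\ge2^{-|T|}P_J(\sigma_T=z)\,\phi_\beta(D).$$

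*Proof.* See Appendix A. ∎

## 3. Overview of Interfaces

Fix an edge $e=uv$. When $u\not\leftrightarrow v$, call the edges of $E(\mathrm{cl}(u),\mathrm{cl}(v))$ *pivotal*. The *interface* is the pair $(X,Y)$ formed by their endpoints in $\mathrm{cl}(u)$ and in $\mathrm{cl}(v)$. Since $e$ is pivotal, $u\in X$ and $v\in Y$.

For any disjoint $X,Y\subseteq V$, define the *insulation event*
$$I(X,Y)=\big\{X\not\leftrightarrow Y\ \text{ and }\ E(\mathrm{cl}(X),\mathrm{cl}(Y))=E(X,Y)\big\}.$$
This event is decreasing, and it holds whenever the interface equals $(X,Y)$.

The number of possible small interfaces grows with $p$. The next result finds one whose probability has a lower bound that does not involve $p$.

**Proposition 2.** *Let $\nu$ be positively associated and let $\lambda\ge2$. Suppose that $u\not\leftrightarrow v$ has probability at least $2/\lambda$ after $\nu$ is sprinkled at rate $\rho$. Put*
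$$k=\lceil\rho^{-1}\log\lambda\rceil,\qquad \iota=\tfrac19\,12^{-k}\lambda^{-2}.\tag{2}$$
*Then some fixed pair $(X,Y)$ with $|X|,|Y|\le k$ is the interface with $\nu$-probability at least $\iota$.*

*Proof.* See Appendix B. ∎

An interface usually contains edges other than $e$, and we must tell them apart from $e$. For $\Delta\in\mathbb R^E$ and spins $z$, write
$$\Delta(z;A,B)=\sum_{ab\in E(A,B)}\Delta_{ab}z_az_b.$$
For $A\subseteq X$ and $B\subseteq Y$, define the decreasing event
$$D(A,B)=I(X,Y)\cap\{A\not\leftrightarrow X\setminus A\}\cap\{B\not\leftrightarrow Y\setminus B\}.$$

**Proposition 3.** *Let $X\ni u$ and $Y\ni v$ be disjoint sets of size at most $k$, and let $T=X\cup Y$. There are families $\mathcal X$ and $\mathcal Y$ of nonempty subsets of $X$ and $Y$, each with at most $k$ members, with the following properties.*

*(a) For all $\Delta\in\mathbb R^E$ and $z\in\{\pm1\}^T$,*
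$$|\Delta_e|\le k^2\max_{A\in\mathcal X,\,B\in\mathcal Y}|\Delta(z;A,B)|.$$

*(b) If $\|J\|_\infty\le\beta$ and $z$ is a most likely value of $\sigma_T$ under $P_J$, then for all $A\in\mathcal X$ and $B\in\mathcal Y$,*
$$P_J\big(\sigma_T=z,\ \omega\in D(A,B)\big)\ge64^{-k}\Lambda(\beta)^{-2}\phi_\beta(I(X,Y)).$$

*Proof.* See Appendix C. ∎

On $D(A,B)$, the sets $\mathrm{cl}(A)$ and $\mathrm{cl}(B)$ are disjoint and satisfy
$$\mathrm{cl}(A)\cap T=A,\qquad \mathrm{cl}(B)\cap T=B,\qquad E(\mathrm{cl}(A),\mathrm{cl}(B))=E(A,B).\tag{3}$$

## 4. Applying Swaps to Interfaces

### 4.1 Separators Chosen by the Data

The bonds of Section 2.3 cannot be sampled without knowing $J$. A second observation removes this difficulty.

Let $\sigma,\sigma'$ be independent draws from $P_J$, and let $X,Y$ be disjoint. Let $N$ be the event that every path from $X$ to $Y$ in $H-E(X,Y)$ contains a vertex $w$, possibly an endpoint, with $\sigma_w=\sigma'_w$. Define
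$$q(x,y,x',y')=\Pr\big(N,\ \sigma_X=x,\ \sigma_Y=y,\ \sigma'_X=x',\ \sigma'_Y=y'\big).$$
Let $J_{XY}$ be the $X\times Y$ matrix of couplings, with zeros at nonedges. Let $\pi$ be independent bond percolation on $H$ in which each edge is **closed** with probability $e^{-4\beta}/2$.

**Proposition 4.** *Let $\|J\|_\infty\le\beta$. For all $x,y,x',y'$,*
$$q(x,y,x',y')=\exp\big((x-x')^\top J_{XY}(y-y')\big)\,q(x',y,x,y'),\tag{4}$$
$$\Pr\big(N\mid\sigma_X=x,\ \sigma_Y=y,\ \sigma'_X=x',\ \sigma'_Y=y'\big)\ge\pi(I(X,Y)).\tag{5}$$

*Proof.* See Appendix D. ∎

The ratio in (4) involves no coupling outside $E(X,Y)$. The bound (5) holds even when the prescribed spins are very unlikely.

### 4.2 Description of the Algorithm

**Algorithm 1.** The inputs are $H$, $\beta$, parameters $K\ge2$ and $\delta\in(0,1/2]$, and $n$ independent pairs of observations.

1. For each edge, draw $\lceil K\log(2m/\delta)\rceil$ configurations from $\pi$. Keep the resulting interfaces with $|X|+|Y|\le\log_2K$.
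2. For each kept interface, compute all empirical frequencies $\hat q(x,y,x',y')$. There are at most $M=mK^2\lceil K\log(2m/\delta)\rceil$ in total. Put $r=\sqrt{\log(4M/\delta)/(2n)}$.
3. Whenever $\hat q(x,y,x',y')>r$, impose the linear constraint
$$(x-x')^\top\hat J_{XY}(y-y')\ge\log\frac{\hat q(x,y,x',y')-r}{\hat q(x',y,x,y')+r}.$$
4. Return any $\hat J\in[-\beta,\beta]^E$ satisfying the constraints, or zero if there is none.

The algorithm consists of graph searches and one linear program. Its running time is polynomial in $p$, $n$, $K$ and $\log(1/\delta)$.

## 5. Theoretical Analysis

### 5.1 Assumptions

- **(A1) Model:** The observations are independent draws from a zero-field Ising model.
- **(A2) Supergraph:** The couplings vanish outside a known graph $H$ with $m\ge2$ edges.
- **(A3) Strength:** We have $\|J\|_\infty\le\beta$ for a known $\beta$. For graph selection, $J$ is admissible and $0<\alpha\le\min\{\beta,1\}$.

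### 5.2 Theoretical Results and Analysis

**Theorem 5.** *Under (A1)–(A3),*
$$n^*(H,\alpha,\beta)\ge c\,\alpha^{-2}\max\{\log m,\ e^{-4\beta}\Lambda_H(\beta)\}.$$
*The disjoint union of $t\ge2$ copies of $H$ requires at least $c\,\alpha^{-2}e^{-4\beta}\Lambda_H(\beta)\log t$ observations.*

**Theorem 6.** *Assume (A1)–(A3). Let $\epsilon\in(0,1]$, $K\ge\Lambda(2\beta+1)^{C_0}$ and $n\ge CK^5\epsilon^{-2}\log(m/\delta)$. With probability at least $1-\delta$, Algorithm 1 returns $\hat J$ with $\|\hat J-J\|_\infty\le\epsilon$. Consequently,*
$$n^*(H,\alpha,\beta)\le\alpha^{-2}\Lambda(2\beta+1)^C\log m.$$

**Theorem 7.** *Assume (A1)–(A3), and let $\eta\in(0,1]$. For all $J\in[-\beta,\beta]^E$ and $J'\in\mathbb R^E$,*
$$d_{\rm TV}(P_J,P_{J'})\ge\Lambda(\beta+\eta)^{-C/\eta}\min\{1,\|J-J'\|_\infty\}.\tag{6}$$
*Consequently,*
$$n^*(H,\alpha,\beta)\le\alpha^{-2}\Lambda(\beta+\eta)^{C/\eta}\,m.$$

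*Proofs.* See Appendices E, F and G. ∎

In the next statement, $p=|V(H)|$. A bound on $n^*$ is required for every fixed $\alpha\le\min\{\beta,1\}$, and implicit constants may depend on $\alpha$, $\beta$ and the class.

**Corollary 8.** *Assume (A1)–(A3), and let $H$ range over any class of graphs.*

*(a) With $\sup\emptyset=0$,*
$$\sup\{\beta:\ n^*(H,\alpha,\beta)\le p^{O(1)}\}=\sup\{\beta:\ \Lambda_H(\beta)\le p^{O(1)}\}.$$

*(b) The sample complexity is polylogarithmic in $p$ for every $\beta$ if and only if $\Lambda_H(\beta)$ is polylogarithmic in $p$ for every $\beta$.*

*(c) If the class is closed under disjoint unions, the sample complexity is $O(\log p)$ for every $\beta$ if and only if $\sup_H\Lambda_H(\beta)<\infty$ for every $\beta$.*

*Proof.* Part (a) follows from Theorems 5 and 7, since $\eta$ is arbitrary. Part (b) and sufficiency in (c) follow from Theorems 5 and 6. For necessity in (c), apply Theorem 5 to $|V(H)|$ disjoint copies of $H$. ∎

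**Remark 9 (Cuts Replace Degrees).** Let $w$ be the least integer with two properties: every edge lies in an edge cut of size at most $w$, and for any two edges some such cut contains exactly one of them. Cuts around single vertices show that $w$ is at most the maximum degree. We have
$$2^{-p}e^{2\beta w}\le\Lambda(\beta)\le1+e^{2\beta w}.$$
For the upper bound, flipping one side of the cut exchanges the event in (1) with its complement and changes probabilities by a factor of at most $e^{2\beta w}$. For the lower bound, take an edge or pair that requires size $w$. Every configuration in its event violates at least $w$ edges.

Thus $e^{O((\beta+1)w)}\alpha^{-2}\log m$ observations suffice. For fixed $\alpha$ and fixed $H$ with $w\ge3$, we get $\log n^*=\Theta(\beta w)$ as $\beta\to\infty$, with absolute constants.

**Remark 10 (External Fields).** Fields can be written as couplings to an added vertex, and the estimation bounds then apply to the enlarged graph. However, a vertex of degree $d$ is joined to the added vertex by $d$ paths of length two, which can freeze its spin. The gains for hubs therefore depend on the zero-field assumption.

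## 6. Examples

**Small treewidth does not suffice.** The graph $K_{2,t}$ has treewidth two. Its hubs $a,b$ satisfy
$$\mu_\beta(\sigma_a\ne\sigma_b)=\frac1{1+\cosh^t(2\beta)}.$$
The two edges at any other vertex have product $\sigma_a\sigma_b$, so they are twins. By Theorem 5, $e^{\Omega(p)}$ observations are needed at every fixed $\beta>0$.

**Small separators are not necessary.** Join $u$ and $v$ by an edge $e$ and by $t$ internally disjoint paths of length $\ell\ge3$. Every separator of $u$ and $v$ in $H-e$ has at least $t$ vertices. Each event in (1) other than $\{\sigma_e=-1\}$ is handled as in Remark 9 by a cut of size two. With $\tau=\tanh\beta$,
$$\frac1{\mu_\beta(\sigma_e=-1)}=1+e^{2\beta}\Big(\frac{1+\tau^\ell}{1-\tau^\ell}\Big)^t.$$
If $\ell\ge\log^2t$, this is bounded for each fixed $\beta$. Hence $n^*=\Theta(\alpha^{-2}\log p)$, uniformly in $\alpha$.

**A threshold at the critical point.** Take an $L\times L$ grid. Join a new vertex $u$ to its left column and a new vertex $v$ to its right column, and add $e=uv$. Again only $\{\sigma_e=-1\}$ can make $\Lambda$ unbounded.

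Let $\beta_c=\frac12\log(1+\sqrt2)$. For $\beta<\beta_c$, the probability that the center of a wired box in $\mathbb Z^2$ connects to its boundary decays exponentially in the radius (Duminil-Copin et al., 2019). A union bound over the middle column makes an open crossing of the grid exponentially unlikely. By (F2) and (F3), $\Lambda(\beta)$ is bounded.

For $\beta>\beta_c$, the event $u\not\leftrightarrow v$ forces a top-to-bottom crossing in the planar dual, which is subcritical. The same bound gives $\Lambda(\beta)\ge e^{\Omega(L)}$. Thus $O(p/\alpha^2)$ observations suffice below $\beta_c$, for all choices of signs, and $e^{\Omega(\sqrt p)}$ are needed above it.

## 7. Summary and Future Work

For zero-field Ising models inside any known graph, frozen edges and twin edges in the ferromagnet control the difficulty of graph selection. Small interfaces and separators chosen by the data take the place of a junction tree.

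The two upper bounds lose different things. Theorem 6 is logarithmic in $m$ but evaluates $\Lambda$ at $2\beta+1$. Theorem 7 evaluates $\Lambda$ arbitrarily close to $\beta$ but is linear in $m$, and we give no efficient estimator for it. We have not proved a bound with both advantages. The powers of $\Lambda$ are not optimized, and the bounds can be far from tight when $\beta\to0$ with $p$.

## Appendix A. Proof of Lemma 1

(a) Replace each edge by two parallel edges with couplings $\beta$ and $\eta$. By the construction in Section 2.3, the union of the two layers of open edges has law $\phi_{\beta+\eta}$. By (F1), the first layer dominates $\phi_\beta$. By (F2), given the first layer, the second dominates independent percolation of density $\tanh\eta$.

(b) Let $\mathcal U$ be the event that $\omega$ has a compatible spin configuration. Let $\mathcal U_z$ be the event that it has one with $\sigma_T=z$. Both events are decreasing.

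On $\mathcal U$ there are exactly two compatible choices per cluster, so the law of $\omega$ is $\phi_{|J|}(\cdot\mid\mathcal U)$. Also,
$$2^{-|T|}\mathbf 1_{\mathcal U_z}\le P_J(\sigma_T=z\mid\omega)\le\mathbf 1_{\mathcal U_z}.$$
By (F1),
$$P_J(\sigma_T=z,\omega\in D)\ge2^{-|T|}\frac{\phi_{|J|}(\mathcal U_z\cap D)}{\phi_{|J|}(\mathcal U)}\ge2^{-|T|}\phi_{|J|}(\mathcal U_z\mid\mathcal U)\,\phi_\beta(D).$$
Finally, $\phi_{|J|}(\mathcal U_z\mid\mathcal U)\ge P_J(\sigma_T=z)$. ∎

## Appendix B. Proof of Proposition 2

Let $\theta$ be the $\nu$-probability that $u\not\leftrightarrow v$ and there are at most $k$ pivotal edges. Separation survives sprinkling only if no pivotal edge is opened. Hence
$$2/\lambda\le\theta+(1-\rho)^k\le\theta+1/\lambda,$$
and $\theta\ge1/\lambda$.

For $W\subseteq E$, let $D_W$ be the event that $u\not\leftrightarrow v$ and all pivotal edges lie in $W$. Closing edges shrinks both clusters, so $D_W$ is decreasing. Moreover, $D_W\cap D_{W'}=D_{W\cap W'}$.

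Let $S$ have the law of the pivotal set conditioned on the event defining $\theta$. Let $R$ be an independent uniformly random subset of $E$. The law of $R\cup S$ has density
$$Z(W)=\mathbb E\big[2^{|S|}\mathbf 1\{S\subseteq W\}\big]\le2^k\nu(D_W)/\theta$$
with respect to the uniform measure. Since $Z$ is this density, $\Pr(Z(R\cup S)<1/3)\le1/3$. The same holds with $E\setminus R$ in place of $R$.

We can therefore fix $R$ and $S$, with $|S|\le k$, such that
$$\nu(D_{R\cup S})\ge\tfrac13\theta2^{-k},\qquad \nu(D_{(E\setminus R)\cup S})\ge\tfrac13\theta2^{-k}.$$
The two index sets intersect in $S$. Positive association gives $\nu(D_S)\ge\frac19\theta^24^{-k}$.

On $D_S$, each edge of $S$ is either not pivotal or pivotal in one of two orientations. Thus the interface takes at most $3^k$ values. One of them has probability at least $\frac19\theta^212^{-k}\ge\iota$. ∎

## Appendix C. Proof of Proposition 3

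Write $\Lambda=\Lambda(\beta)$. For $W\subseteq X$, put
$$h(W)=\mu_\beta(\sigma=-1\text{ on }W,\ \sigma=+1\text{ on }X\setminus W).$$
The ferromagnet is log-supermodular, and marginalization preserves this property (Karlin and Rinott, 1980). Also, $h(W)=h(X\setminus W)$. These facts give
$$h(W)h(W')\le h(W\cap W')h(W\cup W'),\tag{7}$$
$$h(W)h(W')\le h(W\setminus W')h(W'\setminus W).\tag{8}$$

**Constructing the families.** Call $a\in X$ *tied to $u$* if $\mu_\beta(\sigma_a\ne\sigma_u)<1/(2\Lambda)$. For each untied $a$, let $W_a$ be an inclusion-minimal maximizer of $h$ among the sets containing $a$ but not $u$. There are $2^{|X|-2}$ such sets, and their $h$-values sum to at least $1/(4\Lambda)$. Hence
$$h(W_a)\ge2^{-k}/\Lambda.\tag{9}$$

Any two sets $W_a,W_b$ are nested or disjoint:

- Suppose $b\in W_a$. Then $h(W_a\cup W_b)\le h(W_a)$, so (7) gives $h(W_a\cap W_b)\ge h(W_b)$. Minimality yields $W_b\subseteq W_a$. The case $a\in W_b$ is symmetric.
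- Suppose $b\notin W_a$ and $a\notin W_b$. Then $W_a\setminus W_b$ and $W_b\setminus W_a$ are candidates for $a$ and $b$. By (8), both are maximizers. Minimality yields $W_a\cap W_b=\emptyset$.

Let $X_1,\dots,X_s$ be the distinct maximal sets among the $W_a$. They are disjoint and avoid $u$, so $s\le k-1$. Put $\mathcal X=\{X,X_1,\dots,X_s\}$. The remainder $X_*=X\setminus\bigcup_iX_i$ contains $u$ and consists of vertices tied to $u$. Construct $\mathcal Y$ and $Y_*$ in the same way from $v$.

**Part (a).** If $a\in X_*$, $b\in Y_*$ and $ab\in E$, a union bound gives $\mu_\beta(\sigma_{ab}\ne\sigma_e)<1/\Lambda$. By (1), $ab=e$. Therefore $|\Delta(z;X_*,Y_*)|=|\Delta_e|$.

Now substitute $\mathbf 1_{X_*}=\mathbf 1_X-\sum_i\mathbf 1_{X_i}$ and the corresponding identity for $Y_*$. By bilinearity, $\Delta(z;X_*,Y_*)$ is a signed sum of at most $k^2$ terms $\Delta(z;A,B)$ with $A\in\mathcal X$ and $B\in\mathcal Y$.

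**Part (b).** In the ferromagnet, opposite spins lie in different clusters. By (9), $\phi_\beta(A\not\leftrightarrow X\setminus A)\ge2^{-k}/\Lambda$ for $A=X_i$, and this is trivial for $A=X$. The same holds for $\mathcal Y$. By (F1),
$$\phi_\beta(D(A,B))\ge4^{-k}\Lambda^{-2}\phi_\beta(I(X,Y)).$$
Apply Lemma 1(b), using $P_J(\sigma_T=z)\ge2^{-|T|}$ and $|T|\le2k$. ∎

## Appendix D. Proof of Proposition 4

**The identity.** Consider the subgraph of $H-E(X,Y)$ induced by the vertices where $\sigma$ and $\sigma'$ disagree. Let $Q$ be the union of its components that meet $X$. On $N$, the set $Q$ misses $Y$.

Exchange $\sigma$ and $\sigma'$ on $Q$. The disagreement set is unchanged, so this map is an involution of $N$. It sends the spins $(x,y,x',y')$ to $(x',y,x,y')$.

For $f\notin E(X,Y)$, the sum $\sigma_f+\sigma'_f$ is unchanged. This is clear if both ends of $f$, or neither, lie in $Q$. If exactly one does, the observations agree at the other end, and the sum is zero before and after the exchange. The logarithm of the ratio of the old probability to the new one is therefore
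$$x^\top J_{XY}y+x'^\top J_{XY}y'-x'^\top J_{XY}y-x^\top J_{XY}y'.$$
Summing over configurations proves (4).

**The inequality.** Condition on both observations on $T=X\cup Y$. Edge $f$ contributes the weight
$$W_f=\exp\big(J_f(\sigma_f+\sigma'_f)\big)\in[e^{-2\beta},e^{2\beta}].$$
Given all spins, mark each edge as *erased*, independently, with probability $e^{-2\beta}/W_f$. In the joint law of spins and marks, an erased edge has the constant weight $e^{-2\beta}$.

We grow a set $U$, starting from $U=T$. A *boundary edge* has exactly one end in $U$. Repeat the following steps, breaking ties in a fixed order.

1. If some boundary edge has not had its first test, reveal its mark. It passes if it is erased.
2. Otherwise, if some boundary edge has not had its second test, reveal whether the observations agree at its outer endpoint. It passes if they agree.

Whenever an edge fails a test, add its outer endpoint to $U$. Stop when every boundary edge has passed both tests.

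A first test passes with conditional probability at least $e^{-4\beta}$, because this holds even given all spins and all other marks.

A second test passes with conditional probability at least $1/2$. Indeed, when it is performed every boundary edge is erased, so the weight factorizes between $U$ and $V\setminus U$. No mark of an edge within $V\setminus U$ has been revealed. The only information about that side is that the observations agree on some set $S$. Their restrictions to $V\setminus U$ are thus two independent copies of the Ising model on $H[V\setminus U]$, conditioned to agree on $S$. Given the common value on $S$, they are independent and identically distributed. They therefore agree at any given vertex with probability at least $1/2$.

Assign an independent uniform variable on $[0,1]$ to each of the two tests of each edge. We can generate the exploration by letting a test pass when its variable is at most its conditional passing probability. Each variable is used at most once. Define $\omega$ by closing an edge exactly when its first variable is at most $e^{-4\beta}$ and its second is at most $1/2$. Then $\omega\sim\pi$, and every edge that fails a test is open. Hence the final set satisfies $U\subseteq\mathrm{cl}(X)\cup\mathrm{cl}(Y)$.

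The observations agree at every outside neighbor of $U$, so a path of disagreements starting in $X$ stays in $U$. On $I(X,Y)$, such a path can reach $Y$ only through an edge of $E(X,Y)$. Thus $I(X,Y)$ implies $N$ in this coupling, which proves (5). ∎

## Appendix E. Proof of Theorem 5

Let $\mathcal E$ be an event attaining the minimum in (1). For $s\in[0,1]$, define $J^s$ as follows.

- If $\mathcal E=\{\sigma_e=-1\}$, put $J^s_e=s\alpha$.
- If $\mathcal E=\{\sigma_e\ne\sigma_f\}$, put $J^s_e=s\alpha$ and $J^s_f=(1-s)\alpha$.

All other couplings equal $\beta$. Then $J^0$ and $J^1$ are admissible and have different graphs.

The models $P_{J^s}$ form an exponential family with statistic $g=\alpha(\sigma_e-1)$ or $g=\alpha(\sigma_e-\sigma_f)$. In both cases $|g|\le2\alpha\mathbf 1_{\mathcal E}$. At most two couplings differ from $\beta$, each by at most $\beta$, so $P_{J^s}\le e^{4\beta}\mu_\beta$ pointwise. Therefore
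$$\mathrm{KL}(P_{J^0}\|P_{J^1})+\mathrm{KL}(P_{J^1}\|P_{J^0})=\int_0^1\mathrm{Var}_{J^s}(g)\,ds\le\frac{4\alpha^2e^{4\beta}}{\Lambda(\beta)}.$$
Successful selection requires total variation distance at least $1/3$ between the two sample laws. Pinsker's inequality gives $n\ge c\alpha^{-2}e^{-4\beta}\Lambda(\beta)$.

For the remaining claims, consider a base model and $t\ge2$ alternatives, all with distinct graphs. If each alternative has divergence at most $\kappa$ from the base, Fano's inequality gives
$$n\kappa\ge\tfrac23\log(t+1)-\log2\ge c\log t.$$
First take the base $J=0$ and the $m$ models with a single coupling $\alpha$. Here $\kappa\le\alpha^2$, which gives the $\log m$ bound. For $t$ copies of $H$, take $J^0$ on every copy as the base, and change one copy to $J^1$ in each alternative. ∎

## Appendix F. Proof of Theorem 6

Put $\lambda=\Lambda(2\beta+1)$ and fix $e=uv$.

**A good interface exists.** After $\pi$ is sprinkled at rate $1/3$, edges are closed independently with probability
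$$e^{-4\beta}/3\ge2e^{-4\beta-2}\ge1-\tanh(2\beta+1).$$
By (F2) and (F3), Proposition 2 applies with $\nu=\pi$ and $\rho=1/3$. Let $(X,Y)$, $k$ and $\iota$ be as given there. By (F2), $\pi$ dominates $\phi_\beta$, so
$$\phi_\beta(I(X,Y))\ge\pi(I(X,Y))\ge\iota.$$

Take $\mathcal X$, $\mathcal Y$ and $z=(x,y)$ from Proposition 3, and put
$$\gamma=64^{-k}\lambda^{-2}\iota.\tag{10}$$
For $A\in\mathcal X$ and $B\in\mathcal Y$, let $x'$ be $x$ flipped on $A$, and let $y'$ be $y$ flipped on $B$. By Proposition 3(b), (3) and invariance under cluster flips, each of $(x,y)$, $(x',y)$, $(x,y')$ and $(x',y')$ has $P_J$-probability at least $\gamma$. By (5), both
$$q_1=q(x,y,x',y')\quad\text{and}\quad q_2=q(x',y,x,y')$$
are at least $\gamma^2\iota$.

Since $\lambda\ge2$, we have $k\le5\log\lambda$. Thus $C_0$ can be chosen so that $K\ge1/(\gamma^2\iota)$. Then $q_1,q_2,\iota\ge1/K$ and $k^2\le4^k\le K$.

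**The algorithm finds it.** The interface $(X,Y)$ meets the size restriction in Step 1 and is missed with probability at most $\delta/(2m)$. Given the kept interfaces, Hoeffding's inequality shows that all frequencies are within $r$ of their means with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, every edge has its good interface and all frequencies are accurate. On this event the true $J$ is feasible.

**Every feasible point is accurate.** We have $\log(4M/\delta)\le CK\log(m/\delta)$. The assumed sample size therefore gives $r\le\epsilon/(2K^2)\le1/(4K)$.

Both constraints associated with $q_1$ and $q_2$ are then imposed. By (4), they give, for $\Delta=\hat J-J$,
$$4|\Delta(z;A,B)|=\big|(x-x')^\top\Delta_{XY}(y-y')\big|\le\log\frac{1+2rK}{1-2rK}\le6rK.$$
Proposition 3(a) yields $|\Delta_e|\le\frac32k^2rK\le\epsilon$.

For graph selection, take $\epsilon=\alpha/3$ and $\delta=1/3$, and keep the edges with $|\hat J_e|>\alpha/2$. Absolute constants are absorbed into the power of $\lambda\ge2$. ∎

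## Appendix G. Proof of Theorem 7

Put $\lambda=\Lambda(\beta+\eta)$ and $\Delta=J'-J$. Choose $e$ with $|\Delta_e|=\|\Delta\|_\infty$.

By Lemma 1(a) and (F3), Proposition 2 applies with $\nu=\phi_\beta$ and $\rho=\tanh\eta$. Define $k$, $\iota$ and $\gamma$ by (2) and (10). Proposition 3 gives $z$, $A$ and $B$ such that
$$d:=|\Delta(z;A,B)|\ge|\Delta_e|/k^2,$$
and such that $\mathcal E=\{\sigma_T=z,\ \omega\in D(A,B)\}$ has $P_J$-probability at least $\gamma$.

Let $L=P_{J'}/P_J$ be the likelihood ratio of the spins. For $(\sigma,\omega)\in\mathcal E$, let $\sigma^A$, $\sigma^B$ and $\sigma^{AB}$ result from flipping $\mathrm{cl}(A)$, $\mathrm{cl}(B)$ and both. Only edges between these two sets survive in the following cross ratio, so (3) gives
$$\log\frac{L(\sigma)L(\sigma^{AB})}{L(\sigma^A)L(\sigma^B)}=4\Delta(z;A,B).$$
At least one of the four configurations has $|\log L|\ge d$. For that configuration, $|L-1|\ge1-e^{-d}\ge\frac12\min\{1,d\}$.

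Each flip preserves the joint probability. The four images of $\mathcal E$ are disjoint because their spins on $T$ differ. Therefore
$$d_{\rm TV}(P_J,P_{J'})=\tfrac12\mathbb E_J|L-1|\ge\frac{\gamma}{4k^2}\min\{1,|\Delta_e|\}.$$
Since $k\le C\eta^{-1}\log\lambda$, this proves (6).

For selection we use the minimum distance estimator, as in Devroye et al. (2020). Let $\mathcal A$ consist of the sets $\{\sigma:P_{J_1}(\sigma)>P_{J_2}(\sigma)\}$ with $J_1,J_2\in[-\beta,\beta]^E$. These are halfspaces in the $m$ variables $\sigma_e$, so $\mathcal A$ has VC dimension at most $m+1$. The empirical measure $P_n$ consequently satisfies
$$\mathbb E\sup_{S\in\mathcal A}|P_n(S)-P_J(S)|\le C\sqrt{m/n}$$
(Devroye and Lugosi, 2001).

Choose $\hat J\in[-\beta,\beta]^E$ to minimize $\sup_{S\in\mathcal A}|P_n(S)-P_{\hat J}(S)|$. The triangle inequality on the set $\{P_{\hat J}>P_J\}$ gives
$$d_{\rm TV}(P_{\hat J},P_J)\le2\sup_{S\in\mathcal A}|P_n(S)-P_J(S)|.$$
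By Markov's inequality and (6), $\alpha^{-2}\lambda^{C/\eta}m$ observations give $\|\hat J-J\|_\infty<\alpha/2$ with probability at least $2/3$. Thresholding at $\alpha/2$ recovers $G^*$. ∎

## References

A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional structure estimation in Ising models: Local separation criterion. *Annals of Statistics*, 2012.

J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Communications in Mathematical Physics*, 1993.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

H. Duminil-Copin, A. Raoufi and V. Tassion. Sharp phase transition for random-cluster and Potts models via decision trees. *Annals of Mathematics*, 2019.

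J. Gaitonde and E. Mossel. A unified approach to learning Ising models: Beyond independence and bounded width. *STOC*, 2024.

R. E. Gomory and T. C. Hu. Multi-terminal network flows. *Journal of SIAM*, 1961.

G. Grimmett. *The Random-Cluster Model*. Springer, 2006.

J. Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 2001.

S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, 1980.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv preprint, 2022.

C. M. Newman. Disordered Ising systems and random cluster representations. In *Probability and Phase Transition*. Kluwer, 1994.

N. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.

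R. Tandon, K. Shanmugam, P. Ravikumar and A. G. Dimakis. On the information theoretic limits of learning Ising models. *NIPS*, 2014. arXiv:1411.1434.

D. Vats and R. D. Nowak. A junction tree framework for undirected graphical model selection. *Journal of Machine Learning Research*, 2014. arXiv:1304.4910.

M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: Efficient and sample-optimal learning of Ising models. *NIPS*, 2016.
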